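# Affine Scaling with a Fixed Step Length Below One Is Polynomial in the Input Size and the Number of Vertex Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of iterations of the primal affine-scaling method, run without centering steps from any strictly feasible point of a solvable linear program. The step may have any fixed length below one in the scaled space, or go a fixed fraction, at most 2/3, of the way to the boundary. If there are $n$ variables, the data and the starting point have bit size $L$, and the objective takes $H$ distinct values on the vertices, then $O(n^{3/2}H^2L+\sqrt n\,t)$ iterations reduce the gap to $2^{-t}$. No nondegeneracy is assumed. The count is therefore polynomial in fixed dimension, and for totally unimodular problems with polynomially bounded integer data, such as bipartite matching. We also prove, without an iteration bound, that Dikin's original method, with steps of length one, converges to an optimal solution even under degeneracy.

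**Key Words:** linear programming, affine-scaling method, iteration complexity, degeneracy.

## 1 Introduction

The affine-scaling method (Dikin [4], Barnes [1], Vanderbei, Meketon and Freedman [21]) scales the current point to the vector of ones and moves along the projected negative gradient. The polynomial algorithms derived from it either change the direction (e.g. [11, 12]) or add centering steps (Barnes, Chopra and Jensen [2], Todd [15]). Todd and Vial [16] proved that Todd's algorithm takes at most three centering steps after each affine-scaling step. In their experiments its basic version took none after the initial phase, a self-centering effect that they left unexplained. They also asked for an analysis that works directly with the decrease in the gap. Both points lead to the question of what can be guaranteed when the centering steps are left out.

The known guarantees for the usual step sizes are asymptotic. Dikin proved convergence for steps of length one under primal nondegeneracy (see [20]). Tseng and Luo [17] showed that the iterates converge linearly even under degeneracy, though possibly to a nonoptimal point. Tsuchiya [18] proved that the limit is optimal for steps of length 1/8. Tsuchiya and Muramatsu [19] proved this for steps of up to 2/3 of the way to the boundary, and Saigal [13] for a slightly larger fraction that depends on the problem. For fractions near one the limit need not be optimal (Mascarenhas [8], Terlaky and Tsuchiya [14]). As for complexity, Megiddo and Shub [10] showed that the continuous trajectories can pass close to every vertex of a Klee–Minty cube. We know of no earlier bound in terms of the input size, even an exponential one, on the number of iterations with these step sizes.

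In this paper we show that passing many vertices is the only way in which the method can be slow. Take a fixed step length below one, or a fixed fraction of at most 2/3. Then the number of iterations is polynomial in the input size and the number $H$ of distinct objective values of vertices, whatever the starting point and however degenerate the problem. Precision $t$ costs $O(\sqrt n\,t)$ iterations, as in Todd's algorithm, plus a term $O(n^{3/2}H^2L)$ that does not depend on $t$. In particular the unmodified method needs only polynomially many iterations on assignment and network flow problems with polynomially bounded integer data. These problems can have exponentially many vertices and are highly degenerate.

Degeneracy is the main difficulty, since leaving a degenerate vertex is as hard as general linear programming (Megiddo [9]; see [3, 7] for recent work on degenerate simplex pivots). We build on Tsuchiya's observation [18] that near a face of constant cost the method reduces a local version of Karmarkar's potential function [6], and on the associated inequality in [19]. Used by itself, this allows the time spent near one vertex value to be a multiple of all the time spent before it. The new point is that the logarithm of the reciprocal distance to the boundary grows only *additively* from one vertex value to the next. Whenever the gap to the value being approached falls below the smallest component seen so far, the point is already roughly centered on the scale of that gap.

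Section 2 contains the tools: a lower bound on the progress of a step at an arbitrary interior point, an inequality that covers all steps of length at most one, and a truncated potential function. Section 3 proves the main result and derives its consequences. Section 4 uses the same inequality to remove the nondegeneracy assumption from Dikin's convergence theorem. All iteration counts refer to exact arithmetic.

## 2 Preliminary Results

Our problem is

$$(\mathrm P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge 0\},$$

where $A$ is $m\times n$ of rank $m$. Throughout, (P) has an optimal solution, with value $z^*$, and a strictly feasible point $x^0$ is given. We exclude the trivial case in which $c$ lies in the row space of $A$. The feasible region may be unbounded. We fix an optimal vertex $x^*$, and write $e$ for the vector of ones, $X$ for $\operatorname{diag}(x)$, and $\|\cdot\|$ for the Euclidean norm.

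At a strictly feasible $x$, let $y$ minimize $\|X(c-A^Ty)\|$, and put

$$s:=c-A^Ty,\qquad \pi=\pi(x):=\|Xs\|>0 .$$

Thus $Xs$ is the projection of $Xc$ onto the null space of $AX$, and

$$c^Tx-c^Tw=s^T(x-w)=(Xs)^T(e-X^{-1}w)\qquad\text{whenever } Aw=b. \tag{1}$$

An affine-scaling step is

$$x^+=X(e-h),\qquad h=\lambda Xs,\quad\lambda>0 . \tag{2}$$

Its length in the scaled space is $\|h\|$, and it goes the fraction $\max_jh_j$ of the way to the boundary. It decreases the objective by

$$c^Tx-c^Tx^+=\lambda\pi^2=\|h\|\,\pi . \tag{3}$$

Fix $\rho\in(0,1/3]$. We call the step *admissible* if

$$\|h\|\ge\rho,\qquad\text{and either}\quad\max_jh_j\le 2/3\quad\text{or}\quad\|h\|\le1-\rho .$$

For suitable $\rho$ this includes every fixed length in $(0,1)$ and every fixed fraction in $(0,2/3]$. An admissible step has $h\le(1-\rho)e$. Since $\pi(x)=\min_y\|X(c-A^Ty)\|$, it follows that

$$x^+\ge\rho x,\qquad \pi(x^+)\ge\rho\,\pi(x). \tag{4}$$

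A *level* is the objective value of a vertex, and $Z$ denotes the set of levels. Let $\kappa\ge\max\{n,1/\rho,20\}$ be any number such that

- the ratio of any two nonzero minors of $\begin{pmatrix}A&b\\ c^T&0\end{pmatrix}$ is at most $\kappa$ in absolute value, the empty minor being 1;
- distinct levels differ by at least $1/\kappa$;
- $x^0\ge e/\kappa$ and $c^Tx^0-z^*\le\kappa$.

Put $\ell:=\ln\kappa$. If $A,b,c$ are integral and $x^0$ is rational, with total bit size $L$, then Cramer's rule shows that we can take $\ell=O(L)$. Constants in $O(\cdot)$ depend only on $\rho$.

The first proposition collects known facts [17, 20] in the form that we need.

**Proposition 1** *The nonzero components of every vertex lie in $[1/\kappa,\kappa]$. At every strictly feasible point $\|s\|_\infty\le\kappa$, and every step (2) satisfies*

$$\|x^+-x\|_\infty\le\kappa\,(c^Tx-c^Tx^+). \tag{5}$$

**Proof:** The first claim is Cramer's rule. For the others we use Dikin's lemma (see [20]), a consequence of the Cauchy–Binet formula: if $K$ has full row rank, then $(KX^2K^T)^{-1}KX^2$ is a convex combination of the maps $u\mapsto K_B^{-T}u_B$, where $B$ ranges over the bases of $K$.

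With $K=A$, the lemma shows that $s$ is a convex combination of reduced cost vectors of bases. Their components are ratios of minors, so $\|s\|_\infty\le\kappa$.

Now let $K$ be $A$ with the row $c^T$ appended. The vector $d=X^2s/\pi^2$ satisfies $Ad=0$ and $c^Td=1$, and it lies in the range of $X^2K^T$. Hence $d=X^2K^T(KX^2K^T)^{-1}(0,\dots,0,1)^T$. By the transposed lemma, $d$ is a convex combination of basic solutions of $Ad=0$, $c^Td=1$, so $\|d\|_\infty\le\kappa$. Finally, $x-x^+=(c^Tx-c^Tx^+)\,d$. □

Our next result shows that progress can be slow only when the objective value is close to a level. It does not assume that $x$ is centered. We say that a vertex $v$ is *attached* to $x$ if $e^TX^{-1}v\le n$.

**Proposition 2** *Let $x$ be strictly feasible.*

*a) $\pi(x)\ge\operatorname{dist}(c^Tx,Z)/\sqrt n$.*

*b) Some vertex is attached to $x$, and every attached vertex $v$ satisfies $|c^Tx-c^Tv|\le n\,\pi(x)$.*

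**Proof:** (a) Let $z=c^Tx$ and suppose $\delta:=\operatorname{dist}(z,Z)>0$. Write $x=\sum_i\alpha_iv^i+r$, a convex combination of vertices plus a recession direction. Then $r\ge0$ and $c^Tr\ge0$. Let $I$ index the vertices with value below $z$, and put $\alpha=\sum_{i\in I}\alpha_i$ and $d=\alpha x-\sum_{i\in I}\alpha_iv^i$. We have $Ad=0$ and $-(1-\alpha)x\le d\le\alpha x$, so

$$c^Td=s^Td\le\pi\|X^{-1}d\|\le\pi\sqrt n\,\max\{\alpha,1-\alpha\}.$$

On the other hand,

$$c^Td=\sum_{i\in I}\alpha_i(z-c^Tv^i)=\sum_{i\notin I}\alpha_i(c^Tv^i-z)+c^Tr\ \ge\ \delta\max\{\alpha,1-\alpha\}.$$

(b) The function $w\mapsto e^TX^{-1}w$ equals $n$ at $x$ and attains its minimum over the feasible region at a vertex. That vertex is attached to $x$. If $v$ is attached and $S=e^TX^{-1}v\in[0,n]$, then $\|e-X^{-1}v\|^2\le n-2S+S^2\le n^2$. Now apply (1). □

Suppose next that $Aw=b$ and $g:=c^Tx-c^Tw>0$, and that the step (2) reduces $g$ to $(1-\theta)g$. By (1) and (3),

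$$\|h\|^2=\lambda\theta g=\theta\,h^T(e-X^{-1}w).$$

So if $w$ vanishes on an index set $J$, then

$$\sum_{j\in J}h_j(h_j-\theta)\ \le\ \theta\sum_{j\notin J}h_j\Big(1-\frac{w_j}{x_j}\Big). \tag{6}$$

The following inequality turns (6) into an increase of $\sum_{j\in J}\ln(x_j/g)$. Part (a) is a version of the inequality of Tsuchiya and Muramatsu [19]. Part (b) lets a step go arbitrarily close to the boundary, provided its length is at most one.

**Proposition 3** *Let $0<\theta<1$ and $\eta\ge0$. Let $h_j<1$, $j\in J$, be finitely many numbers, at least one of them nonpositive, with $\sum_{j\in J}h_j(h_j-\theta)\le\eta$. Put*

$$\Lambda=-\ln(1-\theta),\qquad a=\max\{0,\max_{j\in J}h_j\},\qquad G=\sum_{j\in J}\ln\frac{1-h_j}{1-\theta}.$$

*a) If $a\le\max\{2/3,\theta\}$, then $G\ge\Lambda-4\eta/\theta$.*

*b) If $\sum_{j\in J}h_j^2\le1$, then $G\ge\min\{\Lambda,\tfrac1{10}\}-4\eta/\theta-4\eta/\sqrt{1-a^2}$.*

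**Proof:** Let $\varphi(u)=\ln\frac{1-u}{1-\theta}$ and $I=\{j\in J:h_j>0\}$. For $u\le0$ we have $\varphi(u)\ge\Lambda$ and $u(u-\theta)\ge0$. Hence

$$G\ge\Lambda+\sum_{j\in I}\varphi(h_j),\qquad\sum_{j\in I}h_j(\theta-h_j)\ge-\eta . \tag{7}$$

Since $1/(1-\tau)\ge4\tau$ for $\tau<1$,

$$\varphi(u)\ge\int_u^\theta4\tau\,d\tau=4u(\theta-u)+2(\theta-u)^2\qquad\text{for } u\le\theta. \tag{8}$$

Let $\alpha_0=1/(\theta(1-\theta))\ge4$ and $f(u)=\varphi(u)-\alpha_0u(\theta-u)$. Then

$$f(\theta)=0,\qquad f'(u)=\alpha_0\,\frac{(u-\theta)(2-2u-\theta)}{1-u}, \tag{9}$$

so $f(u)\ge0$ whenever $\max\{u,\theta\}\le1-\theta/2$. Set $\alpha=\alpha_0$ if $\theta\le2/3$ and $\alpha=4$ otherwise, so that $4\le\alpha\le4/\theta$. From (8) and (9),

$$\varphi(u)\ge\alpha u(\theta-u)\qquad\text{if } u\le\max\{2/3,\theta\},\ \text{ or if } u\le3/4\text{ and }\theta\le1/2 . \tag{10}$$

Part (a) follows from (7) and (10). In part (b) we may therefore assume $a>\max\{2/3,\theta\}$.

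First let $a\le3/4$. If $\theta\le1/2$, then (10) applies to every $h_j$ and we are done. If $\theta>1/2$, it can fail only for $u=h_j>\max\{2/3,\theta\}$, and there are at most two such $j$. For these, $\varphi(u)\ge-(u-\theta)/(1-u)$ gives

$$\alpha u(\theta-u)-\varphi(u)\le(u-\theta)\Big(\frac1{1-u}-4u\Big)=(u-\theta)\frac{(2u-1)^2}{1-u}\le\frac14 .$$

Thus $G\ge\ln2-\frac12-\alpha\eta\ge\frac1{10}-\alpha\eta$.

Now let $a>3/4$. Remove from $I$ the index at which $h_j=a$, and call the rest $I'$. The vector $(h_j)_{j\in I'}$ has norm at most $\sigma:=\sqrt{1-a^2}<2/3$. Put $\xi=\sqrt{1-a}<1/2$ and $\omega=(a-\theta)/\xi>0$. Then $1-\theta=\xi(\xi+\omega)$, and (7) becomes

$$G\ge-2\ln(\xi+\omega)+\sum_{j\in I'}\varphi(h_j),\qquad\sum_{j\in I'}h_j(\theta-h_j)\ge a\xi\omega-\eta . \tag{11}$$

If $a\le0.9$, then $a\xi\ge0.9\sqrt{0.1}>1/4$. So (10) and (11) give

$$G\ge\omega-2\ln(\omega+\tfrac12)-\alpha\eta\ge\tfrac32-2\ln2-\alpha\eta\ge\tfrac1{10}-\alpha\eta .$$

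Finally let $a>0.9$, so that $\sigma<1/2$. Set $\alpha'=\alpha_0$ if $\theta\le1/2$ and $\alpha'=4$ otherwise. We claim that

$$\varphi(u)\ge\alpha'u(\theta-u)+2\max\{0,\theta-u\}^2\qquad\text{for } u\le1/2 .$$

For $\theta>1/2$ this is (8), and for $\theta\le u\le 1/2$ it is (10). For $u<\theta\le1/2$ it holds because (9) gives $-f'(\tau)\ge4(\theta-\tau)$ on $[u,\theta]$.

Let $T\ge 0$ be given by $T^2=\sum_{j\in I'}\max\{0,\theta-h_j\}^2$. By (11) and the Cauchy–Schwarz inequality, $\sigma T\ge a\xi\omega-\eta$. Since $a\xi/\sigma=a/\sqrt{1+a}\ge0.65$,

$$2T^2\ge3.1\,T-1.21\ge2\omega-1.21-4\eta/\sigma .$$

Also $-2\ln(\xi+\omega)\ge2-2\xi-2\omega\ge1.36-2\omega$. The claim and (11) now yield $G\ge0.15-4\eta/\theta-4\eta/\sigma$. □

For a level $\zeta$ and a strictly feasible $x$ with $c^Tx>\zeta$, define

$$\Psi_\zeta(x):=\sum_{j=1}^n\max\Big\{0,\ \ln\frac{\kappa^{12}\,(c^Tx-\zeta)}{x_j}\Big\}.$$

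This is Karmarkar's potential function with each term truncated. It is nonnegative, and it measures how far components of $x$ lie below the scale $c^Tx-\zeta$. The truncation also spares us from knowing which face the iterates are approaching. The last result of this section is the self-centering property that we use.

**Proposition 4** *Let $\zeta>z^*$ be a level. Let two admissible steps lead from $x$ to $x^+$ and then to $x^{++}$, with $c^Tx^{++}\ge\zeta$. Put $g=c^Tx-\zeta$ and $g^+=c^Tx^+-\zeta$. If $g\le\kappa^{-15}$, then*

$$\Psi_\zeta(x^+)\le\Psi_\zeta(x)-\frac\rho{20}\ln\frac g{g^+}.$$

**Proof:** Write $g^+=(1-\theta)g$, so that $0<\theta<1$. By (3), $\pi\le g/\rho\le\kappa g$. Let $v$ be attached to $x$. Proposition 2(b) gives $|c^Tv-\zeta|\le g+n\pi<1/\kappa$. Hence $c^Tv=\zeta$, and so $g\le n\pi$. With (3) and (4) this yields

$$\theta\ge\rho/n\ge\kappa^{-2},\qquad g^+\ge c^Tx^+-c^Tx^{++}\ge\rho^2\pi\ge\kappa^{-3}g .$$

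Let $J=\{j:x_j^+<\kappa^{12}g^+\}$. Only these indices contribute to $\Psi_\zeta(x^+)$, so

$$\Psi_\zeta(x)-\Psi_\zeta(x^+)\ge\sum_{j\in J}\ln\frac{1-h_j}{1-\theta}=G .$$

We check the hypotheses of proposition 3. For $j\notin J$, (5) gives $x_j\ge(\kappa^9-\kappa)g\ge\kappa^8g$. Therefore

$$|h_j|=\frac{|x_j^+-x_j|}{x_j}\le\kappa^{-7},\qquad|s_j|\le\frac\pi{x_j}\le\kappa^{-7}\qquad(j\notin J). \tag{12}$$

If $v_j>0$, then $x_j^+\ge\rho v_j/n\ge\kappa^{-3}\ge\kappa^{12}g$, so $j\notin J$. Thus $v$ vanishes on $J$, and (6) and (12) give

$$\sum_{j\in J}h_j(h_j-\theta)\le\theta\kappa^{-7}\cdot2n\le2\theta\kappa^{-6}=:\eta .$$

Next, $s^T(x^*-v)=z^*-\zeta\le-1/\kappa$. By (12), the indices outside $J$ contribute at most $\kappa^{-5}$ to this in absolute value. Hence $\sum_{j\in J}s_jx_j^*<0$, and $h_j<0$ for some $j\in J$.

So proposition 3 applies. If $a\le\max\{2/3,\theta\}$, we use part (a). Otherwise admissibility forces $\|h\|\le1-\rho$, and we use part (b). In that case $\theta<a\le1-\rho$, so $\Lambda\le1/\rho$ and $\sqrt{1-a^2}\ge1/\kappa$. In both cases

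$$G\ge\rho\Lambda/10-16\kappa^{-5}.$$

Since $\rho\Lambda/20\ge\rho\theta/20\ge\kappa^{-4}\ge16\kappa^{-5}$ and $\Lambda=\ln(g/g^+)$, the result follows. □

## 3 Application to the Affine-Scaling Method

The algorithm starts at $x^0$ and obtains $x^{k+1}$ from $x^k$ by an admissible step. It does nothing else; the levels and the number $\kappa$ appear only in the analysis. We write $z_k=c^Tx^k$ and $\pi_k=\pi(x^k)$.

Call iteration $k$ *early* if $z_k-z^*>1/(2\kappa)$. Once the early iterations are over, every vertex with value at most $z_k$ is optimal. The usual purification of $x^k$ to a vertex then solves (P) exactly.

**Theorem 1** *Let $H$ be the number of levels below $c^Tx^0$, and let all steps be admissible. Then there are $O(n^{3/2}H^2\ell)$ early iterations, and every later iteration satisfies*

$$z_{k+1}-z^*\le\Big(1-\frac\rho{\sqrt n}\Big)(z_k-z^*).$$

*Hence $O(n^{3/2}H^2\ell+\sqrt n\,t)$ iterations suffice to obtain $z_k-z^*\le2^{-t}$.*

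**Proof:** If $k$ is not early, then $\operatorname{dist}(z_k,Z)=z_k-z^*$, and the stated decrease follows from (3) and proposition 2(a). It remains to bound $N$, given that iterations $0,\dots,N-1$ are early.

Let $Z'$ consist of $z_0$ and the $H$ levels below it, and let $\nu=\sqrt n$. No level above $z_0$ is closer to $z_k$ than $z_0$ is. So proposition 2(a) gives

$$\pi_k\ge\delta_k/\nu,\qquad\delta_k:=\operatorname{dist}(z_k,Z')\qquad(k<N). \tag{13}$$

We prove that $N=O(\nu nH^2\ell)$. Of $Z'$ and $\nu$ we use only (13), the bounds $1\le\nu\le n$, and the fact that $Z'$ consists of $z_0$ and $H$ lower levels, one of which is $z^*$.

Define

$$M_k:=\max\Big\{\kappa^{15},\ \max_{i\le k}\max_j\frac1{x^i_j}\Big\},$$

so that $M_0=\kappa^{15}$. A step (2) satisfies

$$\frac1{x_j^+}=\frac1{x_j}+\frac{\lambda s_j}{1-h_j}\le\frac1{x_j}+\kappa^2\lambda .$$

Together with (3), (4) and (13), this gives two bounds for $k<N$, the second one when $\delta_k>0$:

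$$M_{k+1}\le\frac{M_k}\rho,\qquad M_{k+1}\le M_k+\kappa^4\,\frac{z_k-z_{k+1}}{\delta_k^2}. \tag{14}$$

Also, (1) with $w=x^*$ gives $1/(2\kappa)<\pi_k\sqrt n\,\kappa M_k$ for $k<N$. Since $2\sqrt n\le\kappa$,

$$z_k-z_{k+1}\ge\rho\pi_k\ge\frac1{\kappa^4M_k}. \tag{15}$$

The points of $Z'$ cut $(z^*,z_0]$ into $H$ intervals $(\zeta,\zeta']$, and we split each at its midpoint. The indices $k<N$ for which $z_k$ lies in a given half are consecutive. If there are any, we call them an *upper* or a *lower run*, according to the half. There are at most $2H$ runs. We claim that every run $p\le k\le q$ satisfies

$$\ln M_{q+1}\le\ln M_p+O(n\ell+\ln\ln M_p). \tag{16}$$

Consider first an upper run, where $\delta_k=\zeta'-z_k$. Put $w_k=\kappa^4M_p(\zeta'-z_k)$. By (15),

$$1\le w_k\le\kappa^5M_p\le M_p^2\qquad(p<k\le q+1).$$

Call a step $k$ with $p<k\le q$ a *jump* if $w_{k+1}>2w_k^{3/2}$. A jump multiplies $\ln(4w_k)$ by at least $3/2$, so there are $O(\ln\ln M_p)$ jumps. For the jumps and for step $p$ we use the first bound in (14). Every other step has $w_k^2\ge(w_{k+1}/2)^{4/3}$, and the second bound gives

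$$M_{k+1}-M_k\le\kappa^8M_p\,\frac{w_{k+1}-w_k}{w_k^2}\le2^{4/3}\kappa^8M_p\int_{w_k}^{w_{k+1}}w^{-4/3}\,dw .$$

These increments sum to at most $8\kappa^8M_p$. Hence $M_{q+1}\le\rho^{-O(\ln\ln M_p)}(1+8\kappa^8)M_p$, which implies (16).

Consider now a lower run, where $\delta_k=z_k-\zeta>0$. If $q=p$, then (16) follows from (14), so assume $q>p$. For $p\le k<q$ we have $(z_k-z_{k+1})/\delta_k^2\le1/\delta_{k+1}-1/\delta_k$. So the second bound in (14) telescopes to

$$M_k\le M_p+\kappa^4/\delta_k\qquad(p\le k\le q). \tag{17}$$

Since $M_{q+1}\le\kappa^2M_{q-1}$, it is enough to prove that

$$1/\delta_{q-1}\le M_p\exp(O(n\ell)). \tag{18}$$

This is clear if $\delta_{q-1}>1/M_p$. Otherwise let $r\le q-1$ be the first index of the run with $\delta_r\le1/M_p$. Then $M_r\le\kappa^6M_p$: either $r=p$, or (17) gives $M_r\le\kappa M_{r-1}\le\kappa(1+\kappa^4)M_p$. As $r<q$, (15) yields

$$\delta_r>z_r-z_{r+1}\ge\frac1{\kappa^{10}M_p}. \tag{19}$$

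The point $x^r$ is roughly centered, however large $M_p$ may be. Indeed, (17) gives $\delta_r/x_j^r\le\delta_rM_r\le1+\kappa^4$ for all $j$, so

$$\Psi_\zeta(x^r)\le17\,n\ell .$$

Moreover $\delta_r\le\kappa^{-15}$ and iteration $r$ is early, so $\zeta\ne z^*$. Proposition 4 therefore applies to each step $k$ with $r\le k\le q-2$. Summing, and using $\Psi_\zeta\ge0$, we obtain

$$\ln\frac{\delta_r}{\delta_{q-1}}\le\frac{340\,n\ell}\rho .$$

With (19) this proves (18), and the claim (16) is established.

Let $\mu=\ln M_N$. Summing (16) over the runs gives $\mu\le CH(n\ell+\ln\mu)$ for a constant $C\ge1$. Now $\ln\mu\le\mu/(2CH)+\ln(2CH)$, and $H\le2^n$. It follows that $\mu=O(nH\ell)$.

Finally we count the iterations in a run. By (3) and (13), $z_k-z_{k+1}\ge(\rho/\nu)\delta_k$. So from one index to the next, $\delta_k$ is multiplied by at least $1+\rho/\nu$ within an upper run and by at most $1-\rho/\nu$ within a lower run. By (15), we have $1/(\kappa^4M_N)\le\delta_k\le\kappa$ except possibly at the first and last index of the run. Each run therefore has $O(\nu\ln(\kappa^5M_N))=O(\nu nH\ell)$ iterations, and $N=O(\nu nH^2\ell)$. □

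The ratio $1-\rho/\sqrt n$ is of the kind sought in section 4 of [16]. Tseng and Luo [17] obtained such a ratio asymptotically. Theorem 1 says when it must take effect.

The same proof shows that only the vertices that the algorithm actually passes need to be counted.

**Theorem 2** *Let all steps be admissible, and let $N$ be the number of early iterations. For each $k<N$ choose a vertex $v^k$ attached to $x^k$, and let $V$ be the number of distinct values $c^Tv^k$. Then*

$$V\le N=O(n^2V^2\ell).$$

**Proof:** The first inequality is trivial, and we may assume $N\ge1$. Let $Z'$ consist of $z_0$, $z^*$ and those values $c^Tv^k$ that are below $z_0$. By proposition 2(b), (13) holds with $\nu=n$. The proof of theorem 1 then applies with $H\le V+1$. □

This is a converse to the picture of Megiddo and Shub [10]. A superpolynomial number of early iterations is possible only if the iterates are attached to superpolynomially many different vertices. Next we list some classes of problems for which $H$ can be bounded in advance.

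**Corollary 1** *Let $A,b,c$ be integral and $x^0$ rational, with total bit size $L$, and let all steps be admissible. Purification yields an optimal vertex after the following numbers of iterations:*

*a) $O\big(n^{3/2}\binom nm^2L\big)$ for every problem. This is polynomial if $m$ or $n-m$ is fixed.*

*b) $O\big(n^{3/2}(1+U\|c\|_1)^2L\big)$ if all vertices are integral with components at most $U$. This condition holds with $U=\|b\|_1$ when $A$ is totally unimodular.*

*c) $O(n^{3/2}m^2\ln n)$ for maximum cardinality matching in a simple bipartite graph with $m$ nodes and $n-m\ge1$ edges, written with one slack variable per node and started with every edge variable equal to $1/m$.*

**Proof:** In (a) there are at most $\binom nm$ vertices. In (b) the levels are integers in an interval of length $U\|c\|_1$. If $A$ is totally unimodular, basis inverses have entries $0,\pm1$, which gives the stated $U$. In (c) the levels are integers in $[-m/2,0]$, the minors are integers of absolute value at most $n^2$, and $x^0\ge e/m$. So $H=O(m)$ and $\ell=O(\ln n)$. □

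Implementations usually go much further than 2/3 of the way to the boundary. The examples in [8, 14] show that theorem 1 cannot hold for all such steps in general. It does hold for them under primal nondegeneracy.

**Theorem 3** *If every vertex has exactly $m$ positive components, then theorems 1 and 2 remain true for all steps with $\|h\|\ge\rho$ and $\max_jh_j\le1-\rho$. This includes every fixed fraction below one.*

**Proof:** These steps satisfy (4), so only the use of proposition 4 in proving (18) must be replaced. Let $r$ be as in that proof, and let $r\le k\le q-1$. By (3), $\pi_k\le\kappa\delta_r\le\kappa^{-14}$.

By proposition 2(b), a vertex attached to $x^r$ has value $\zeta>z^*$. Its support $B$ is a basis, and its reduced cost vector $\bar s$ has a negative component $\bar s_j$. This component is a ratio of minors, so $\bar s_j\le-1/\kappa$.

For $i\in B$, (5) gives $x_i^k\ge\kappa^{-2}-\kappa^{-14}\ge\kappa^{-3}$. So the vector $s^k$ computed at $x^k$ has $|s_i^k|\le\pi_k/x_i^k\le\kappa^{-11}$. Since $s^k=\bar s+(A_B^{-1}A)^Ts^k_B$,

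$$s_j^k\le-\kappa^{-1}+\kappa^{-9}\le-\kappa^{-2}.$$

Thus $x_j^k$ increases with $k$ in this range, and

$$\delta_{q-1}\ge\rho\pi_{q-1}\ge\kappa^{-3}x_j^r\ge\kappa^{-3}/M_r\ge\kappa^{-9}/M_p .$$

This proves (18). □

## 4 Convergence with Unit Steps

Dikin's original method [4] takes $\|h\|=1$. Such a step can go arbitrarily close to the boundary, so it is covered neither by section 3 nor by [13, 18, 19]. Convergence is known under primal nondegeneracy [20], and Dikin and Roos [5] proved it when $b=0$ and $c>0$. We know of no earlier proof for general problems. Proposition 3(b) gives a short one.

**Theorem 4** *Suppose that every step satisfies $\rho\le\|h\|\le1$. Then either some iterate has a zero component and is optimal, or all iterates are strictly feasible and they converge to an optimal solution of (P).*

**Proof:** If $x_j^+=0$, then $h_j=1$, so $h$ is the $j$th unit vector. Then $s\ge0$ and $s^Tx^+=0$, so $x^+$ is optimal.

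Suppose this never happens. Since $z_k$ is decreasing and bounded below, (5) shows that $x^k$ converges to a feasible point $\bar x$, with

$$\|x^k-\bar x\|_\infty\le\kappa g_k,\qquad g_k:=c^Tx^k-c^T\bar x>0 . \tag{20}$$

Assume that $\bar x$ is not optimal, and let $J=\{j:\bar x_j=0\}$. Write $s^k$ and $h^k$ for the vectors computed at $x^k$. By (3), $\pi_k\to0$, so $s^k_j\to0$ for $j\notin J$. But $(s^k)^T(x^*-\bar x)=z^*-c^T\bar x$ is a negative constant. Hence for each large $k$ there is $j\in J$ with $h_j^k<0$.

Define $\theta_k\in(0,1)$ by $g_{k+1}=(1-\theta_k)g_k$, and let $\varepsilon_k$ be the norm of the vector $(1-\bar x_j/x^k_j)_{j\notin J}$. Then $\varepsilon_k\to0$. By (1), $g_k\le\pi_k(\sqrt n+\varepsilon_k)$, so $\theta_k\ge\rho/(2\sqrt n)$ for large $k$.

Let $a_k=\max\{0,\max_{j\in J}h_j^k\}<1$. The components of $h^k$ outside $J$ form a vector of norm at most $\sqrt{1-a_k^2}$. So (6), with $w=\bar x$, gives

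$$\sum_{j\in J}h_j^k(h_j^k-\theta_k)\le\theta_k\varepsilon_k\sqrt{1-a_k^2}.$$

By proposition 3(b), for large $k$,

$$\sum_{j\in J}\ln\frac{x_j^{k+1}}{g_{k+1}}-\sum_{j\in J}\ln\frac{x_j^k}{g_k}\ \ge\ \min\Big\{\frac\rho{2\sqrt n},\frac1{10}\Big\}-8\varepsilon_k .$$

Thus $\sum_{j\in J}\ln(x_j^k/g_k)\to\infty$. By (20) this sum is at most $n\ln\kappa$, a contradiction. □

We have no analogue of theorem 1 for unit steps, because (4) fails for them. Nor do we know whether the square on $H$ is necessary. Finally, the self-centering in proposition 4 is local to one level. It does not show that the iterates stay near the central path, as they did in the experiments of [16]. Since $H$ can be exponential, our results also do not make the method polynomial on all linear programs.
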